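# Federated PCA without Knowing the Clients: Optimal Rates and Blind Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated differentially private PCA, the optimal error at the server is the harmonic mean of the clients' errors, so one accurate client suffices for consistency. The known estimator is told which client this is, through the sample sizes and privacy budgets. We ask what a server can achieve when it sees only the released subspaces.

We determine the minimax rate under the spiked covariance model in dimension $p$ and rank $r$. If the local squared errors have orders $v_1\le\dots\le v_m$, the rate is
$$\Big(\sum_j v_j^{-1}\Big)^{-1}+v_2\,e^{-\Theta(\tau)},\qquad \tau=r(p-r)\sum_{j\ge3}\frac{v_2}{v_j}.$$
Multiple robustness therefore fails with two clients and, in high dimension, is restored by a third, even a far less accurate one. An efficient algorithm attains this rate with leading constant arbitrarily close to one. The same analysis removes the logarithmic factors from known bounds for estimating a high-dimensional mean from observations with unknown, unequal variances.

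## 1 Introduction

Principal component analysis (PCA) is often applied to data held by institutions that cannot pool them. Differential privacy (Dwork et al., 2006) limits what each institution's release reveals about any one record. Federated learning (McMahan et al., 2017) leaves it to a central server to combine the releases. Since institutions differ in size and in the privacy they demand, their releases can differ in accuracy by orders of magnitude.

Li, Cai, Xia and Zhang (2024) studied this problem under the spiked covariance model. They showed that the server's minimax rate is, up to logarithmic factors, the scaled harmonic mean of the local rates. They call federated PCA *multiply robust*, because the server is consistent as soon as one client is.

In the missing-data literature, a multiply robust estimator succeeds without being told which of its ingredients is the good one (Han and Wang, 2013). The server of Li et al. is told, since its weights are computed from each client's sample size and privacy budget. These numbers may be confidential or misreported, and the resulting weights are only optimal up to constants. This paper asks whether the harmonic mean can be attained from the released subspaces alone.

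The answer depends on a single obstruction. The server may be unable to tell the best client from the second best, and the remaining clients must break the tie. They can do so even when they are much too noisy to improve the estimate directly.

### 1.1 Problem formulation

Client $j\in[m]$ holds $n_j$ independent observations from $N(0,\Sigma)$, with sample covariance matrix $\hat\Sigma_j$. The class $\Theta(\lambda,\sigma^2)$ consists of the matrices $\Sigma=U\Lambda U^\top+\sigma^2I_p$, where $U\in\mathbb R^{p\times r}$ has orthonormal columns and $\Lambda$ is diagonal with entries in $[c_0\lambda,C_0\lambda]$. Here $0<c_0\le1\le C_0$ are fixed and $p\ge2r$. Put
$$P=UU^\top,\qquad d=r(p-r),\qquad \kappa=\sigma^2(\lambda+\sigma^2)/\lambda^2 .$$
We write $\|\cdot\|$ for the operator norm, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\Pi(M)$ for the projector onto the top $r$ singular vectors of a symmetric matrix $M$.

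As in Li et al. (2024), client $j$ releases the subspace
$$P_j=\Pi\big(\Pi(\hat\Sigma_j)+\alpha_jZ_j\big).\tag{1}$$
The $Z_j$ are independent symmetric Gaussian matrices with variance $1$ off the diagonal and $2$ on it. For the budget $(\varepsilon_j,\delta_j)$, their calibration is
$$\alpha_j^2=8\kappa p(r+\log n_j)\log(2.5/\delta_j)/(n_j\varepsilon_j)^2.$$
Our results allow any $\alpha_j\ge0$. The squared Frobenius error of $P_j$ has order
$$v_j=d\,(\kappa/n_j+\alpha_j^2).$$

A *blind* server receives $P_1,\dots,P_m$ without knowing who sent which. For $m\ge2$, its minimax risk is
$$\mathcal R=\inf_{\hat P}\ \max_{\pi}\ \sup_{\Sigma\in\Theta(\lambda,\sigma^2)}\mathbb E\big\|\hat P(P_{\pi(1)},\dots,P_{\pi(m)})-P\big\|_F^2,$$
where $\pi$ ranges over permutations. The infimum allows $\hat P$ to depend on $\lambda$, $\sigma$ and the list of pairs $(n_j,\alpha_j)$. Our algorithm uses none of these.

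We work under conditions of the same form as in Theorem 1 of Li et al. With $n_*=\min_j(n_j\wedge p)$, a small constant $c_1$ and a large constant $C_1$, they are
$$n_j\ge C_1r\ \text{ and }\ v_j\le c_1r\ \text{ for all }j,\qquad n_*\ge C_1,\qquad \frac{\lambda}{\sigma^2}\sum_jn_j\le e^{c_1n_*}.\tag{2}$$
Thus every client is informative, but none need be consistent.

### 1.2 Main contribution

For a positive vector $x$ with ordered entries $x_{(1)}\le\dots\le x_{(m)}$, define
$$H_k(x)=\Big(\sum_{j\ge k}\frac1{x_{(j)}}\Big)^{-1},\qquad \tau(x)=d\sum_{j\ge3}\frac{x_{(2)}}{x_{(j)}}.$$
The scaled harmonic mean is $H_1(v)$. Under (2), we prove
$$c\,\big\{H_1(v)+v_{(2)}e^{-C\tau(v)}\big\}\ \le\ \mathcal R\ \le\ C\,\big\{H_1(v)+v_{(2)}e^{-c\tau(v)}\big\}.\tag{3}$$
In view of the identity
$$v_{(2)}/H_1(v)=v_{(2)}/v_{(1)}+1+\tau(v)/d,\tag{4}$$
blindness multiplies the rate by $1+(v_{(2)}/v_{(1)})e^{-\Theta(\tau)}$. This has three consequences.

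First, with two clients $\mathcal R\asymp v_{(2)}$. The server is no better than the *worse* client.

Second, for $m\ge3$ we have $v_{(2)}e^{-c\tau}\le CH_3(v)/d$, and hence $\mathcal R\le C\{H_1(v)+1/(mp)\}$. In high dimension, one consistent client suffices even though nobody identifies it.

Third, the harmonic mean becomes attainable when $\tau$ reaches the order of $\log(v_{(2)}/v_{(1)})$. For $v_{(1)}\ll v_{(2)}$, a third client accomplishes this even if it is worse than the second by a factor of order $pr/\log(v_{(2)}/v_{(1)})$.

The upper bound follows from a sharper oracle inequality, Theorem 1. It compares the blind server with the harmonic mean of the *realized* errors, has leading constant arbitrarily close to one, and places no limit on $m$. It also covers rotation-equivariant mechanisms other than (1).

### 1.3 Related work

Cai, Xia and Zha (2024) studied private PCA for a single data holder under the spiked model. Fan et al. (2019) analyzed averages of local projectors, and our centering argument uses their symmetry idea. Baharav et al. (2025) derived optimal weights for combining local singular vectors in terms of the local signal strengths. Cen, Wang and Cho (2026) extended the harmonic mean rate to tensor factor models and chose weights through a private calibration step. These weighting schemes use information beyond the subspaces.

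Estimating a common mean under unknown, unequal variances goes back to Neyman and Scott (1948). With one observation per variance, the known-variance rate is unattainable by polynomial factors in dimension one (Chierichetti et al., 2014; Liang and Yuan, 2020). The closest results to ours concern spherical Gaussians in $\mathbb R^d$. Chierichetti et al. (2014), for $d\gtrsim\log m$, and Compton and Valiant (2024), for $d\ge2$, attain $H_2$ up to polylogarithmic factors. This benchmark omits the best observation, which cannot always be exploited. Diakonikolas et al. (2025) treat non-spherical noise under a different benchmark.

For $d$ above a constant, we replace the polylogarithmic factors by a constant near one. We also determine when the best observation can be exploited, which is the issue behind multiple robustness.

Our algorithm borrows several classical devices: reweighting at a decreasing scale (Blake and Zisserman, 1987), the three-instrument variance estimate of Grubbs (1948), aggregation by projection (Nemirovski, 2000), and Stein-type combination of two estimators (Green and Strawderman, 1991).

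### 1.4 Organization of the paper

Section 2 presents the algorithm and its guarantees. Section 3 gives the lower bound, and Section 4 discusses what remains open. Proofs are in Appendix A, supported by three lemmas in Appendix B.

## 2 Optimal Blind Aggregation by Orthocenters

The errors $P_j-P$ of different clients are nearly orthogonal. Suppose they were exactly so, with squared lengths $e_j$. The point of the simplex $\mathrm{conv}(P_1,\dots,P_m)$ nearest to $P$ would then have weights proportional to $1/e_j$, and its squared distance from $P$ would be $H_1(e)$. For $m\ge3$ this point is the *orthocenter* of the simplex, so it is determined by the vertices alone.

Algorithm 1 is a stable version of this construction. It sets aside the closest pair of messages, merges the others, and approximates the orthocenter of the resulting triangle. A preliminary localization prevents accidental close pairs among very many poor clients from misleading it. The algorithm only post-processes the messages, so it has no privacy cost.

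For $\zeta\in(0,1/10]$, let $[t]=0$ if $t<\zeta$, let $[t]=1$ if $t>1-\zeta$, and let $[t]=t$ otherwise.

> **Algorithm 1: Blind aggregation**
>
> **Input:** $P_1,\dots,P_m$ with $m\ge3$; parameters $\zeta$ and $K$.
>
> **Part 1: Localization.** Let $Q$ be any message and $h$ the least power of two with $h\ge2rK$. While
> $$\sum_j\frac{h}{h+\|P_j-Q\|_F^2}>K,$$
> replace $Q$ by $\Pi(\sum_jw_jP_j)$, where $w_j\propto(h+\|P_j-Q\|_F^2)^{-1}$ and $\sum_jw_j=1$, and then halve $h$.
>
> **Part 2: Merging.** Let $L=\{j:\|P_j-Q\|_F^2\le h\}$. If $|L|\ge2$, let $A=\{a,b\}$ index a closest pair of messages in $L$. Otherwise let $A=L$. Set
> $$\hat e_k=\langle P_k-P_a,P_k-P_b\rangle\quad(k\in L\setminus A),\qquad \hat e_k=\|P_k-Q\|_F^2\quad(k\notin L),$$
> $$\hat V=\Big(\sum_{k\notin A}1/\hat e_k\Big)^{-1},\qquad Y=\hat V\sum_{k\notin A}P_k/\hat e_k .$$
>
> **Part 3: Orthocenter.** If $A=\emptyset$, output $\hat P=\Pi(Y)$. If $A=\{a\}$, set $F=P_a$. If $A=\{a,b\}$, set
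> $$t=\frac{\langle P_a-P_b,\,P_a-Y\rangle}{\|P_a-P_b\|_F^2},\qquad F=(1-[t])P_a+[t]P_b .$$
> With $t'=1-\hat V/\|F-\Pi(Y)\|_F^2$, output $\hat P=\Pi\big((1-[t'])F+[t']Y\big)$.

If the loop does not end, a denominator vanishes, or some $\hat e_k\le0$, we define $\hat P=P_1$. On the high-probability event in Theorem 1(i), none of this happens and the loop makes $O(\log(4r/H_2(e)))$ passes.

Call a random rank-$r$ projector *invariant* if its law is unchanged under conjugation by every orthogonal $g$ with $gU=U$. Any rotation-equivariant procedure applied to $N(0,\Sigma)$ data produces an invariant projector. In particular, (1) does.

**Lemma 1.** *Suppose $n_j\ge C_1r$ and $v_j\le c_1r$, with $C_1$ large and $c_1$ small. With probability at least $1-Ce^{-c(n_j\wedge p)}$,*
$$\|P_j-P\|^2\le Cv_j/r,\qquad cv_j\le\|P_j-P\|_F^2\le Cv_j .$$
*The constants $c,C$ depend only on $c_0,C_0$.*

The main theorem conditions on $S_j=I_r-U^\top P_jU$. This matrix determines the realized error $e_j=\|P_j-P\|_F^2=2\,\mathrm{tr}\,S_j$, as well as $\|P_j-P\|^2=\|S_j\|$.

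**Theorem 1.** *For every $\zeta\in(0,1/10]$ and $B\ge1$ there are $\mu,c_2,C_2>0$ with the following property. Let $P_1,\dots,P_m$ be independent invariant projectors, with $m\ge3$ arbitrary. Condition on values of $S_1,\dots,S_m$ for which*
$$0<\|P_j-P\|^2\le\min\{\mu^2,\ Be_j/r\}\quad\text{for all }j.\tag{5}$$
*Then Algorithm 1 with $K=\mu^3d$ satisfies:*

*(i) $\|\hat P-P\|_F^2\le(1+10\zeta)H_2(e)$ with probability at least $1-C_2e^{-c_2d}$;*

*(ii) $\|\hat P-P\|_F^2\le(1+10\zeta)H_1(e)$ with probability at least $1-C_2e^{-c_2d}-C_2e^{-c_2\tau(e)}$.*

The bound involving $B$ says that the error is spread over the principal angles. It is automatic for bounded $r$.

The benchmark in (ii) is essentially the best that weighting can achieve. By Lemma 2, any convex weights chosen with knowledge of all the $S_j$ give $\Pi(\sum_jw_jP_j)$ a conditional risk of at least $(1-5\mu)^2(1-\mu^2)H_1(e)$.

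*Proof sketch.* Part 1 stops at a scale where only $O(K)$ messages are close to $P$. These messages are nearly orthogonal, so Part 2 estimates every error outside $A$ to a small relative accuracy. The delicate quantity is $t$. When $A$ consists of the two best clients, its noise comes from one coordinate of $Y-P$, in the direction $P_a-P_b$. That coordinate has variance of order $H_3(e)/d$, while $\|P_a-P_b\|_F^2$ has order $e_{(2)}$. The ratio of the latter to the former is $\tau(e)$.

**Theorem 2.** *Fix $\zeta\in(0,1/10]$. There are constants $\mu,c_1,C_1,c,C$ such that the following holds for the messages (1), whenever $m\ge3$ and (2) is satisfied. The local risks $R_j=\mathbb E\|P_j-P\|_F^2$ obey $R_j\asymp v_j$, and Algorithm 1 with $K=\mu^3d$ satisfies*
$$\mathbb E\|\hat P-P\|_F^2\le\frac{1+11\zeta}{\sum_jR_j^{-1}}+C\,v_{(2)}e^{-c\tau(v)} .$$

For $m=2$, returning either message has risk $O(v_{(2)})$. This completes the upper bound in (3).

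For consistency alone, all but three clients may be entirely uninformative.

**Proposition 1.** *Let $r\le cp$, let $P_1,\dots,P_m$ be independent invariant projectors with $m\ge3$, and condition on values of the $S_j$ with $e_{(3)}\le1/1000$. Take a closest pair $P_a,P_b$, and among the other messages take one, $P_l$, nearest to $P_a$. Let $\hat P$ be whichever of $P_a,P_b$ is nearer to $P_l$. For $1\le x\le cp$, with probability at least $1-Cm^2e^{-x}$,*
$$\|\hat P-P\|_F^2\le C\big(e_{(1)}+e_{(3)}\,x/p\big).$$

The argument for Theorem 1 also applies to vectors.

**Corollary 1.** *Let $m\ge3$ independent points in $\mathbb R^d$ be spherically symmetric about $\theta$, and condition on their squared distances $e_j>0$ from $\theta$. There is an estimator $\hat\theta$, depending only on the points and $\zeta$, that satisfies (i) and (ii) of Theorem 1. In particular, for observations $N(\theta,\sigma_j^2I_d)$ with unknown variances $0<\sigma_1^2\le\dots\le\sigma_m^2$ in unknown order,*
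$$\|\hat\theta-\theta\|_2^2\le\frac{(1+15\zeta)\,d}{\sum_{j\ge2}\sigma_j^{-2}}$$
*with probability at least $1-Ce^{-cd}$, where $c,C$ depend only on $\zeta$.*

## 3 Minimax Lower Bound

Both terms in Theorem 2 are necessary for every configuration of clients satisfying (2).

**Theorem 3.** *Suppose $m\ge2$ and (2) holds with $c_1$ small and $C_1$ large. Then*
$$\mathcal R\ge c\,\big\{H_1(v)+v_{(2)}e^{-C\tau(v)}\big\}.$$
*This remains true if the server is told the sender of every message except those of the two best clients.*

The proof rests on an exact symmetry. Any two subspaces of equal dimension are exchanged by an orthogonal map. Under a uniform prior on $P$, the two best messages are therefore exchangeable, however different their accuracies. All evidence about their order must come from the other clients, and we show that its Kullback–Leibler divergence is $O(\tau)$.

## 4 Discussions

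A server needs very little side information to attain the harmonic mean. Its only difficulty is to order the two best clients, and in high dimension a weak third client resolves it.

Several questions remain. The constants in the exponents of (3) do not match. When uninformative clients are present, Proposition 1 gives consistency but not the harmonic mean rate. Finally, we have not treated covariance estimation. For $r=1$ the eigenvalue messages are scalars, and the one-dimensional lower bounds cited in Section 1.3 suggest that blindness may cost more there.

## A Proofs

Matrix blocks refer to the basis $(U,U_\perp)$. Let $\mathbb T$ be the $d$-dimensional space of symmetric matrices with zero diagonal blocks. We use standard net arguments, Gaussian matrix bounds and the Davis–Kahan theorem as in Vershynin (2018, Chapter 4).

### A.1 Proof of Theorem 1

Relabel so that $e_1\le\dots\le e_m$, and abbreviate $H_k=H_k(e)$ and $\tau=\tau(e)$. In this proof $c$, $C$ and $O(\cdot)$ depend only on $B$, and $\mu$ is sufficiently small in terms of $B$ and $\zeta$. We may assume $K\ge\mu^{-3}$. Otherwise $d$ is bounded, and the claims hold after enlarging $C_2$.

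Write $\Delta_j=P_j-P=T_j+D_j$ as in Lemma 2. The $T_j\in\mathbb T$ are independent and centered, and their norms are non-random. By (5) and Lemma 2,
$$\mathbb Ee^{\langle T_j,u\rangle}\le e^{Ce_j\|u\|_F^2/d},\qquad|\langle D_j,D_k\rangle|\le\mu^2\min(e_j,e_k).\tag{6}$$
In particular, $(1-\mu^2)e_j\le\|T_j\|_F^2\le e_j$.

**Step 1: Bounds at all scales.** For $h\in2^{\mathbb Z}$, put
$$\omega_j=\frac1{e_j+h},\qquad N(h)=h\sum_j\omega_j,\qquad\bar N=N+K,$$
$$s_j=he_j\omega_j^2,\qquad s=\sum_js_j,\qquad s_*=\min(1,s),\qquad y=\frac{\bar N}{Ks_*}.$$
Then $s_j\le s_*$, $s\le N$ and $y\ge1$. We claim that, except with probability $2e^{-dy}$,
$$\Big\|\sum_j\omega_jT_j\Big\|_F^2\le\frac{C\bar N^2}{Kh},\qquad\sup_{\|u\|_F=1}\sum_j\omega_j^2\langle T_j,u\rangle^2\le\frac{C\bar N}{Kh}.\tag{7}$$

For the first bound, $\sum_j\omega_jT_j$ is sub-Gaussian with variance proxy $Cs/(hd)$. A net of the unit sphere of $\mathbb T$ bounds its squared norm by $Csy/h$, except with probability $e^{-dy}$. Moreover, $sy=\bar N\max(1,s)/K\le\bar N^2/K$.

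For the second bound, fix a unit $u$ and let $g_j=\sqrt{d/e_j}\,\langle T_j,u\rangle$. By (6), $\mathbb E\exp(cg_j^2)\le2$. Jensen's inequality and independence give
$$\mathbb E\exp\Big(c\sum_js_jg_j^2/s_*\Big)\le\exp(s/s_*).$$
Hence, except with probability $e^{-4dy}$,
$$c\sum_js_jg_j^2\le s+4dys_*\le5d\bar N/K .$$
The left side equals $cdh\sum_j\omega_j^2\langle T_j,u\rangle^2$. A $1/4$-net of size $9^d$ proves the claim.

Next, $N(2h)-N(h)\ge s/2$ and $\bar N(2h)\le2\bar N(h)$. Therefore
$$y^{-2}\le\frac{K^2s}{\bar N(h)^2}\le4K^2\Big(\frac1{\bar N(h)}-\frac1{\bar N(2h)}\Big).$$
The sum over $h$ telescopes to at most $4K$. Since $e^{-dy}\le e^{-d}y^{-2}$, the bounds (7) hold for every $h\in2^{\mathbb Z}$ simultaneously, except with probability $8Ke^{-d}$.

**Step 2: Near orthogonality.** For $\beta,\beta'\in\mathbb R^m$, write $T\beta=\sum_j\beta_jT_j$ and $\langle\beta,\beta'\rangle_e=\sum_j\beta_j\beta_j'e_j$. Let $\mathcal C$ be the space of vectors $\beta$ for which $\beta_je_j$ is constant over $j>6K$. Its dimension is at most $6K+1$.

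Apply Lemma 3 with $x=\mu/2$ on a $1/4$-net of the unit sphere of $(\mathcal C,\|\cdot\|_e)$. Since $K=\mu^3d$, the union bound is at most $Ce^{-c\mu^2d}$. Outside this event,
$$|\langle T\beta,T\beta'\rangle-\langle\beta,\beta'\rangle_e|\le2\mu\|\beta\|_e\|\beta'\|_e\qquad\text{for all }\beta,\beta'\in\mathcal C.\tag{8}$$
From now on assume (7) and (8). Steps 3–5 are deterministic.

**Step 3: Localization.** We show by induction that, throughout Part 1,
$$\rho:=\|Q-P\|_F\le C\sqrt{h/K}\le\mu\sqrt h .\tag{9}$$
Initially $\rho^2\le2r\le h/K$. For the induction step we use only $\rho\le\mu\sqrt h$. We have
$$\big|\|P_j-Q\|_F^2-e_j\big|\le3\rho\sqrt{e_j+h}.\tag{10}$$
So the unnormalized weights in Part 1 are $\omega_j(1+\eta_j)$, with $|\eta_j|\le4\rho\sqrt{\omega_j}\le4\mu$. In particular, $\sum_j\eta_j^2\le N$.

If the loop continues, then $N\ge K/2$ and $\bar N\le3N$. By (7) and the Cauchy–Schwarz inequality,
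$$\Big\|\sum_j\omega_j(1+\eta_j)T_j\Big\|_F\le\frac{C\bar N}{\sqrt{Kh}}+\sqrt{\frac{C\bar N}{Kh}}\,\sqrt N\le\frac{CN}{\sqrt{Kh}} .$$
The weights sum to at least $N/(2h)$. By Lemma 2(c), the new $Q$ is within $C\sqrt{h/K}$ of $P$. This constant does not depend on the one in the induction hypothesis, so (9) follows.

Since $N(h)\to0$ as $h\to0$, the loop ends. At the final scale, $N(h)\le2K$. By (9),
$$e_j\le2h\quad(j\in L),\qquad e_k\ge h/2\quad(k\notin L).$$
At most $3N(h)\le6K$ indices have $e_j\le2h$, so every index in $L$ is at most $6K$. Thus (6) and (8) give
$$|\langle\Delta_j,\Delta_k\rangle|\le3\mu\sqrt{e_je_k}\qquad\text{for distinct }j,k\in L.\tag{11}$$

**Step 4: The merged client.** Define
$$V=\Big(\sum_{k\notin A}1/e_k\Big)^{-1},\qquad T_*=V\sum_{k\notin A}T_k/e_k,\qquad T_Y=\hat V\sum_{k\notin A}T_k/\hat e_k,$$
and write $1/\hat e_k=(1+\xi_k)/e_k$.

For $k\notin L$, (10) gives $|\xi_k|\le C\rho/\sqrt{e_k}\le C\mu$, and we have $1/e_k\le3\omega_k$. By (7) with $\bar N\le3K$, and by (9),
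$$V\Big\|\sum_{k\notin L}\xi_kT_k/e_k\Big\|_F\le V\cdot\frac C{\sqrt h}\cdot\frac\rho{\sqrt V}\le C\sqrt{V/K}.\tag{12}$$

When $A=\{a,b\}$, name the pair so that $e_a\le e_b$. This is harmless because the algorithm is symmetric in $a$ and $b$. By (11), squared distances within $L$ lie within a factor $1\pm3\mu$ of $e_j+e_k$. For $k\in L\setminus A$, minimality of the pair gives
$$(1-3\mu)(e_a+e_b)\le(1+3\mu)(e_a+e_k),$$
so $e_b\le2e_k$. Expanding $\hat e_k$ and applying (11) now yields $|\xi_k|\le C\mu\sqrt{e_b/e_k}\le C\mu$. By (8) and $e_k\ge V$,
$$V\Big\|\sum_{k\in L\setminus A}\xi_kT_k/e_k\Big\|_F\le2V\Big(\sum_{k\in L\setminus A}\xi_k^2/e_k\Big)^{1/2}\le C\mu\sqrt{\min(V,e_b)}.\tag{13}$$
If $|A|\le1$, this sum is empty.

Consequently all $\hat e_k$ are positive, $\hat V=(1+O(\mu))V$, and $\|T_Y-T_*\|_F\le C\mu\sqrt V$. The coefficient vector of $T_*$ belongs to $\mathcal C$, so $\|T_*\|_F^2=(1+O(\mu))V$. Lemma 2(c) then gives
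$$\|\Pi(Y)-P-T_*\|_F\le C\mu\sqrt V.\tag{14}$$
If $A=\emptyset$, then $V=H_1$ and both claims follow.

**Step 5: The final combination.** Suppose $A\neq\emptyset$. Write $F=\sum_{j\in A}\beta_jP_j$ and $e_F=\sum_{j\in A}\beta_j^2e_j$. By (6), $\|F-P-T\beta\|_F\le2\mu\sqrt{e_F}$. The vector $\beta$ and the coefficient vector of $T_*$ lie in $\mathcal C$ and have disjoint supports. Hence (8) and (14) give
$$\|F-\Pi(Y)\|_F^2=(1+O(\mu))(e_F+V).$$
It follows that $|t'-e_F/(e_F+V)|\le C\mu\le\zeta/2$. By Lemma 2(c), (8), the bound on $T_Y-T_*$, and Lemma 4,
$$\|\hat P-P\|_F^2\le(1+C\mu)\big\{(1-[t'])^2e_F+[t']^2V\big\}\le\frac{(1+\zeta)(1+3\zeta)}{1/e_F+1/V}.\tag{15}$$

If $|A|=1$, the denominator is $1/H_1$ and both claims follow. If $|A|=2$, then $e_F\le e_b$. The denominator is therefore at least $\sum_{j\ne a}1/e_j\ge1/H_2$, which proves (i).

**Step 6: Breaking the tie.** For (ii) we may assume $\tau\ge\mu^{-5}$, again by enlarging $C_2$. Then $H_3/K\le\mu^2e_2$. Conditioning on $T_1,T_2$ and using (6), we find that
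$$\Big|\Big\langle T_1-T_2,\ H_3\sum_{k\ge3}T_k/e_k\Big\rangle\Big|\le\mu e_2\tag{16}$$
except with probability $2e^{-c\mu^2\tau}$. Assume (16) as well, and let $A=\{a,b\}$. We claim that
$$|\langle T_a-T_b,T_Y\rangle|\le C\mu e_b.\tag{17}$$

If $V\le e_b$, this follows from (8) and $\|T_Y-T_*\|_F\le C\mu\sqrt V$. If $V>e_b$, every $k\notin A$ has $e_k>e_b$. Hence $A=\{1,2\}$, $e_b=e_2$ and $V=H_3$. Now (12) and (13) give
$$\|(V/\hat V)T_Y-T_*\|_F\le C\mu\sqrt{e_2},$$
and (17) follows from (16).

By (6), the diagonal blocks contribute at most $2\mu^2e_b$ in absolute value to $\langle\Delta_a-\Delta_b,Y-P\rangle$. Together with (11) and (17), this shows that
$$t=\frac{e_a+O(\mu e_b)}{(1+O(\mu))(e_a+e_b)} .$$
So $t$ is within $\zeta/2$ of $e_a/(e_a+e_b)$. Lemma 4 gives $e_F\le(1+3\zeta)(1/e_a+1/e_b)^{-1}$. By (15),
$$\|\hat P-P\|_F^2\le(1+\zeta)(1+3\zeta)^2H_1\le(1+10\zeta)H_1 .\qquad\blacksquare$$

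### A.2 Proof of Theorem 2

Let $\mathcal G$ be the event that the bounds of Lemma 1 hold for all $j$. It is determined by the $S_j$, and $\mathbb P(\mathcal G^c)\le Cme^{-cn_*}$. On $\mathcal G$, condition (5) holds with $B$ depending only on $c_0,C_0$, provided $c_1$ is small. Also $e_{(j)}\asymp v_{(j)}$ for every $j$, so $H_2(e)\le Cv_{(2)}$ and $\tau(e)\ge c\tau(v)$.

The loss never exceeds $2r$, and $d\ge n_*/2$. Both parts of Theorem 1 therefore give
$$\mathbb E\|\hat P-P\|_F^2\le(1+10\zeta)\,\mathbb EH_1(e)+Cv_{(2)}e^{-c\tau(v)}+Crme^{-cn_*}.$$
Since $H_1(x)=\min_w\sum_jw_j^2x_j$, with the minimum over probability vectors, $H_1$ is concave. Hence $\mathbb EH_1(e)\le H_1(R)$.

By (2), $n_j\ge\kappa\ge\sigma^2/\lambda$. It follows that
$$m\le e^{c_1n_*},\qquad H_1(v)\ge d\kappa\Big/\sum_jn_j\ge re^{-c_1n_*}.$$
For $c_1$ small and $C_1$ large, $Crme^{-cn_*}$ is thus an arbitrarily small multiple of $H_1(v)\le\min_jv_j$. Lemma 1 now gives $R_j\asymp v_j$, and the last term in the risk bound is at most $\zeta H_1(R)$. $\blacksquare$

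### A.3 Proof of Lemma 1

Drop the index $j$. If a projector $\tilde P$ commutes with a symmetric matrix $M$, then for every scalar $z$,
$$MP-PM=(M-zI)(P-\tilde P)-(P-\tilde P)(M-zI).$$
Therefore
$$\|M_{21}\|_F\le2\|M-zI\|\,\|\tilde P-P\|_F.\tag{18}$$

Let $X$ be the $p\times n$ data matrix and $G=U^\top X$. The assumptions give $r/n\le1/C_1$ and $\kappa p/n\le2c_1$. In particular, $\sigma^2(\sqrt{p/n}+p/n)\le C\sqrt{c_1}\,\lambda$. By Gaussian covariance bounds, with probability $1-Ce^{-c(n\wedge p)}$:

- both diagonal blocks of $\hat\Sigma-\Sigma$ have operator norm at most $c_0\lambda/8$;
- all eigenvalues of $GG^\top/n$ have order $\lambda+\sigma^2$.

Given $G$, the block $\hat\Sigma_{21}$ is distributed as $\sigma\,\Xi\,(GG^\top)^{1/2}/n$, where $\Xi$ is a standard Gaussian $(p-r)\times r$ matrix. So, except with a further probability $Ce^{-cp}$,
$$\|\hat\Sigma_{21}\|^2\le C\lambda^2\kappa p/n,\qquad\|\hat\Sigma_{21}\|_F^2\ge c\lambda^2\kappa d/n .$$

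Let $\tilde P=\Pi(\hat\Sigma)$. The block-diagonal part of $\hat\Sigma$ has leading projector $P$ and eigengap at least $3c_0\lambda/4$. The Davis–Kahan theorem and (18) with $z=\sigma^2$ give, respectively,
$$\|\tilde P-P\|^2\le C\kappa p/n,\qquad\|\tilde P-P\|_F^2\ge c\kappa d/n .$$
The representation in Lemma 2 then gives $\|\tilde P_{21}\|_F^2\ge c\kappa d/n$.

Finally let $M=\tilde P+\alpha Z$. Except with probability $Ce^{-cp}$, the Gaussian matrix norm bound and the noncentral chi-square lower tail give
$$\|M-P\|\le C\sqrt{v/r}\le\tfrac14,\qquad\|M_{21}\|_F^2\ge\tfrac14\big(\|\tilde P_{21}\|_F^2+\alpha^2d\big)\ge cv .$$
Weyl's inequality yields $\|\Pi(M)-P\|\le2\|M-P\|$. This gives both upper bounds, since $\Pi(M)-P$ has rank at most $2r$. The lower bound follows from (18) with $z=0$. $\blacksquare$

### A.4 Proofs of Proposition 1 and Corollary 1

**Proposition 1.** Relabel so that $e_1\le\dots\le e_m$. By Lemma 2(a), and by (20) with a net argument, the following hold for all $j\ne k$ with the stated probability:
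$$|\langle T_j,T_k\rangle|\le\gamma\sqrt{e_je_k},\qquad\|O_j^\top O_k\|\le\tfrac12,\qquad\text{where }\gamma=C\sqrt{x/p}\le\tfrac18 .$$
Then
$$\langle D_j,D_k\rangle=\mathrm{tr}(S_jS_k)+\|S_j^{1/2}O_j^\top O_kS_k^{1/2}\|_F^2\le\tfrac58\min(e_j,e_k),$$
so $\|P_j-P_k\|_F^2\ge(e_j+e_k)/4$.

Comparison with the pair $\{1,2\}$ gives $e_a+e_b\le16e_2$. One of the indices $1,2,3$ lies outside $\{a,b\}$, and comparison with it gives $e_l\le100e_3$. Thus $\|S_k\|\le1/20$ for $k\in\{a,b,l\}$.

Let $j$ be the index returned, and suppose $j\ne1$. Take $k=l$ if $1\in\{a,b\}$, and otherwise let $k$ be the other member of the pair. In both cases $k\notin\{1,j\}$ and $\|P_j-P_k\|_F\le\|P_1-P_k\|_F$. Expanding and using Lemma 2(b), we obtain
$$e_j-e_1\le4\gamma\sqrt{e_je_k}+e_j/5 .$$
Hence $e_j\le C(e_1+\gamma^2e_3)$. $\blacksquare$

**Corollary 1.** Run Algorithm 1 on the points, with $\Pi$ the identity. Uniform vectors on spheres satisfy (6) with $D_j=0$. Only the initialization changes. Take $Q$ to be the first point, and take $h$ to be the least power of two exceeding $2K$ times the squared distance between the first two points. By Lemma 3, $\|Q-\theta\|_2^2\le h/K$ except with probability $2e^{-cd}$. Since (7) holds at all dyadic scales, Section A.1 applies.

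In the Gaussian case put $v_j=d\sigma_j^2$ and $J=\{j:e_j>(1+\zeta)v_j\}$. Each index lies in $J$ with probability at most $e^{-cd}$. By Markov's inequality, with probability $1-Ce^{-cd}$ we have $1\notin J$ and $\sum_{j\in J}1/v_j\le\zeta/H_2(v)$. Since $H_2$ is increasing in each coordinate,
$$H_2(e)\le\frac{1+\zeta}{1-\zeta}H_2(v).$$
Finally, $(1+10\zeta)(1+\zeta)/(1-\zeta)\le1+15\zeta$. $\blacksquare$

### A.5 Proof of Theorem 3

Relabel so that $v_1\le\dots\le v_m$. Restrict to $\Sigma=\lambda P+\sigma^2I$, and let $\nu_j(P)$ be the law of the $j$th message.

**A divergence bound.** We first show that
$$\mathrm{KL}\big(\nu_j(P)\,\|\,\nu_j(P')\big)\le4d\,\|P-P'\|_F^2/v_j.\tag{19}$$
The divergence between the laws of the raw samples is $n_j\|P-P'\|_F^2/(4\kappa)$. By data processing, this is one upper bound.

For a second bound, rotate each principal vector of $P$ to its partner in $P'$. This gives an orthogonal $g$ with $gPg^\top=P'$ and $\|g-I\|_F^2\le2\|P-P'\|_F^2$. Couple the samples by $X'=gX$. The two sample projectors then differ by at most $2\|g-I\|_F$ in Frobenius norm. Shifting $\alpha_jZ_j$ by a symmetric matrix $M$ has divergence $\|M\|_F^2/(4\alpha_j^2)$. Joint convexity and data processing give the bound $2\|P-P'\|_F^2/\alpha_j^2$. The smaller of the two bounds implies (19).

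**The harmonic term.** For $0<t\le\sqrt r$, the Frobenius $t$-covering number of the rank-$r$ projectors lies between $(c\sqrt r/t)^d$ and $(C\sqrt r/t)^d$ (Pajor, 1998). By the pigeonhole principle, some ball of radius $t$ contains at least $\exp(d)$ projectors that are $ct$-separated. By (19), the divergences between the corresponding joint laws of all messages are at most $16dt^2/H_1(v)$. Take $t^2$ to be a small multiple of $H_1(v)$. Fano's inequality gives $\mathcal R\ge cH_1(v)$, even if all senders are known.

**The exponential term.** Let $c'$ be a small constant. If $v_1>c'v_2$, then (4) gives $v_2e^{-\tau(v)}\le CH_1(v)$, and we are done. So assume $v_1\le c'v_2$.

Draw $P$ uniformly, and draw $P_1,P_2$ from clients 1 and 2. The law of $(P_1,P_2)$ is invariant under simultaneous orthogonal conjugation. Reflecting each pair of principal vectors in its bisector exchanges $P_1$ and $P_2$. Thus $(P_1,P_2)$ and $(P_2,P_1)$ always lie in the same orbit, and they have the same law.

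We may therefore adjoin a random projector $P'$ such that
$$(P_2,P_1,P')\ \overset{\mathrm{law}}{=}\ (P_1,P_2,P).$$
Consider two experiments in which the first two messages are $(P_1,P_2)$. In the first, the truth is $P$ and the other messages have law $\bigotimes_{k\ge3}\nu_k(P)$. In the second, the truth is $P'$ and they have law $\bigotimes_{k\ge3}\nu_k(P')$. The first is the model under the uniform prior. The second is the same model with clients 1 and 2 exchanged.

By Lemma 1, with probability at least $1/2$,
$$\|P_2-P'\|_F^2\le Cv_1,\qquad cv_2\le\|P_2-P\|_F^2\le Cv_2 .$$
For $c'$ small, this implies $\|P-P'\|_F^2\asymp v_2$. Condition on such a value of $(P_1,P_2,P,P')$. By (19), the divergence between the two experiments is at most $C\tau(v)$.

The Bretagnolle–Huber inequality states that $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). Hence the two conditional risks of any estimator sum to at least
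$$\tfrac12\|P-P'\|_F^2\,(1-\mathrm{TV})\ge c\,v_2e^{-C\tau(v)} .$$
Taking expectations completes the proof. $\blacksquare$

## B Technical Lemmas

**Lemma 2.** *An invariant projector $P_j$ can be written as $P+T_j+D_j$, where $T_j\in\mathbb T$ and*
$$(T_j)_{21}=O_j(S_j-S_j^2)^{1/2},\qquad D_j=\mathrm{diag}(-S_j,\ O_jS_jO_j^\top).$$
*Here $O_j$ is a uniform $(p-r)\times r$ matrix with orthonormal columns, independent of $S_j$. Moreover:*

*(a) Given $S_j$, the matrix $T_j$ is centered, has constant Frobenius norm, and satisfies*
$$\mathbb Ee^{\langle T_j,u\rangle}\le\exp\{C\|S_j\|\,\|u\|_F^2/(p-r)\}.$$

*(b) $|\langle D_j,D_k\rangle|\le e_j\|S_k\|$ for all $j,k$.*

*(c) If $\|P_j-P\|\le\mu\le1/20$ for all $j$, then for every probability vector $w$,*
$$\Big\|\Pi\Big(\sum_jw_jP_j\Big)-P-\sum_jw_jT_j\Big\|_F\le5\mu\Big\|\sum_jw_jT_j\Big\|_F .$$

*Proof.* By polar decomposition, the range of $P_j$ has an orthonormal basis of the form $U(I-S_j)^{1/2}+U_\perp O_jS_j^{1/2}$. This gives the representation. Invariance lets us multiply $O_j$ on the left by an independent uniform orthogonal matrix.

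(a) Write a standard Gaussian $(p-r)\times r$ matrix as $G=O(G^\top G)^{1/2}$. Then $O$ is uniform and $\mathbb E[G\mid O]=\gamma O$, where
$$\gamma=r^{-1}\,\mathbb E\,\mathrm{tr}(G^\top G)^{1/2}\ge r^{-1}\,\mathbb E\big(\|G\|_F^2/\|G\|\big)\ge c\sqrt{p-r}.$$
Jensen's inequality gives, for every fixed matrix $M$,
$$\mathbb Ee^{\langle O,M\rangle}\le\mathbb Ee^{\langle G,M\rangle/\gamma}\le\exp\{C\|M\|_F^2/(p-r)\}.\tag{20}$$
Apply this with $M=2u_{21}(S_j-S_j^2)^{1/2}$, for $u\in\mathbb T$.

(b) The nuclear norm of $D_j$ is $e_j$, and the operator norm of $D_k$ is $\|S_k\|$.

(c) Let $M=\sum_jw_jP_j$, $\bar T=\sum_jw_jT_j$ and $E=\Pi(M)-P$. Then $\|M-P\|\le\mu$. By Weyl's inequality, $\|\Pi(M)-M\|\le\mu$, so $\|E\|\le2\mu$. The block representation holds for any rank-$r$ projector, and shows that the block-diagonal part of $E$ has Frobenius norm at most $2\mu\|E\|_F$.

Since $M$ commutes with $P+E$,
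$$P(E-\bar T)-(E-\bar T)P=E(M-P)-(M-P)E .$$
The left side has the same Frobenius norm as the off-diagonal part of $E-\bar T$. The right side has Frobenius norm at most $2\mu\|E\|_F$. Thus $\|E-\bar T\|_F\le4\mu\|E\|_F$, which implies (c). $\blacksquare$

**Lemma 3.** *Let $T_j$ be independent centered vectors in a $d$-dimensional space satisfying the first bound in (6). For fixed $\beta$ with $\sum_j\beta_j^2e_j=1$, and $0<x\le1$,*
$$\mathbb P\Big(\Big|\sum_{j\ne k}\beta_j\beta_k\langle T_j,T_k\rangle\Big|>x\Big)\le2e^{-cx^2d}.$$

*Proof.* Call the sum $W$. For a uniform random subset $I\subset[m]$,
$$W=4\,\mathbb E_I\Big\langle\sum_{j\in I}\beta_jT_j,\ \sum_{k\notin I}\beta_kT_k\Big\rangle .$$
For fixed $I$ the two sums are independent. Their moment generating functions are dominated by that of $N(0,bI_d)$ with $b=C/d$. Apply Jensen's inequality and replace the two sums by Gaussians in turn. For $|z|\le cd$ this gives
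$$\mathbb Ee^{zW}\le(1-16z^2b^2)^{-d/2}\le e^{Cz^2/d}.$$
Chernoff's bound finishes the proof. $\blacksquare$

**Lemma 4.** *Let $x,y>0$ and $t_*=x/(x+y)$. If $|t-t_*|\le\zeta/2$, then*
$$(1-[t])^2x+[t]^2y\le(1+3\zeta)\,\frac{xy}{x+y}.$$

*Proof.* The left side equals
$$\frac{xy}{x+y}\Big(1+\frac{([t]-t_*)^2}{t_*(1-t_*)}\Big).$$
If $\zeta\le t\le1-\zeta$, then $t_*(1-t_*)\ge\zeta/4$, and the inner fraction is at most $\zeta$. If $t<\zeta$, then $t_*\le3\zeta/2$, and the fraction equals $t_*/(1-t_*)\le3\zeta$. The case $t>1-\zeta$ is symmetric. $\blacksquare$
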